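# Beyond Numeric Prompts: Dueling Bandits with Agents That Cannot Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling Bandits (DB) have been proposed as a test of in-context decision-making that spares a language model from numeric rewards. The prompt, however, still reports the history in numbers. We ask what an agent can achieve when these are removed too, so that in each round it is told only which arm leads each head-to-head record. For a fixed number $K\ge3$ of arms and gaps bounded away from zero, we prove that the minimax strong regret is
$$\Theta\big(T^{2/(K^2-3K+6)}\big).$$
The exponent falls as arms are added, because an agent can use spare pairs as a clock. Showing the agent the exact empirical win rates does not improve the rate. More generally, if leads are reported up to size $B$, the exponent is $1/\big(B\binom{K-1}{2}+2\big)$, and the classic $O(K\ln T)$ regret is attainable exactly when $BK^2=\Omega(\ln T)$. Weak regret needs no numbers: we give an agent whose weak regret is $O(K\ln^2K)$ at every horizon. But for fixed $K$ and $B$, every agent with bounded weak regret has linear strong regret.

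## 1 Introduction

In-context reinforcement learning asks a fixed model to improve its decisions from a history written in its prompt. Large Language Models (LLMs) often fail at this in multi-armed bandits, and their success depends on how the history is summarized (Krishnamurthy et al., 2024; Nie et al., 2024).

Xia et al. (2024) suggest that difficulty with numbers is one cause. They therefore study dueling bandits (Yue et al., 2012), where feedback is a win or a loss. Their agent is a fixed map from a prompt to a pair of arms, and the prompt holds the horizon and a summary of past duels. Their best model quickly includes the best arm in its duels, so its weak regret is low. It does not reliably settle on that arm, so its strong regret keeps growing.

Moving to duels removes numbers from the feedback but leaves them in the summary, which lists results and empirical probabilities. A summary without numbers would consist of statements such as "arm A leads arm C" and "arms B and C are level". This leads to our question:

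<p align="center"><i>Can dueling bandits be solved from a history that contains no numbers?</i></p>

Such an agent cannot tell a record of 1–0 from a record of 900–100. It has no clock and remembers nothing between prompts, so it cannot form a confidence interval or follow an exploration schedule. Our results are as follows.

**Limits of number-free agents.** We prove lower bounds that hold for every policy, however it was trained or prompted. Strong regret must be polynomial in $T$, even if the agent sees exact win rates without the sample sizes. Bounded weak regret forces linear strong regret, although agents that count can have bounded weak regret and logarithmic strong regret together. Deterministic agents have linear regret of both kinds.

**An optimal number-free agent.** We design a **T**ournament with an **I**mplicit **C**loc**K** (TICK), which attains the optimal exponent for every $K\ge3$. The rates are $T^{1/3}$ for three arms, $T^{1/5}$ for four and $T^{1/8}$ for five. Once $K=\Omega(\sqrt{\ln T})$, TICK matches the $O(K\ln T)$ regret of classic algorithms at fixed gaps. A second agent has horizon-independent weak regret that is nearly linear in $K$. Neither needs transitive preferences.

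## 2 Preliminaries

**Dueling bandits.** There are $K\ge3$ arms, labelled by $[K]$. In round $t\le T$ the learner chooses arms $i_t,j_t$, possibly equal, and sees which one wins. Arm $i$ beats arm $j$ with probability $1/2+\epsilon_{ij}$, independently of the past, where $\epsilon_{ij}=-\epsilon_{ji}\in[-1/2,1/2]$. We call $i$ *better* than $j$ if $\epsilon_{ij}>0$.

For $0<\epsilon\le1/4$, let $\mathcal P_\epsilon$ be the class of instances with $|\epsilon_{ij}|\ge\epsilon$ for all $i\ne j$ and with a *Condorcet winner* $b^*$, an arm better than all others. This is the setting of Chen and Frazier (2017), and it allows cycles among the other arms.

For an ordering $\sigma$ of the arms, let $Q^\sigma$ be the instance in which the higher-ranked arm wins each duel with probability $3/4$. It satisfies strong stochastic transitivity and the stochastic triangle inequality as defined by Yue et al. (2012).

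**Number-free agents.** The *margin* of $i$ over $j$ is the number of wins of $i$ over $j$ minus the number of wins of $j$ over $i$. Fix an integer $B\ge1$. The *view* $G$ is the matrix of margins clipped to $[-B,B]$. Self-duels do not change it.

A *$B$-agent* is a map $\pi$ from views to distributions over pairs. In each round it draws
$$(i_t,j_t)\sim\pi(G)$$
with fresh randomness, where $G$ is the current view. The map may depend on $K,B,T$ and $\epsilon$. A $1$-agent sees only who leads, and we call it *number-free*. Larger $B$ models an agent that can count a lead up to $B$.

If $G_{ij}>0$, the pair $\{i,j\}$ is a *loss* of $j$, with *depth* $G_{ij}$. An arm with no loss is *unbeaten*. A pair of distinct arms is *level* if $G_{ij}=0$ and *saturated* if $|G_{ij}|=B$.

**Strong and weak regret.** We use
$$\mathsf{SR}=\sum_{t=1}^T(\epsilon_{b^*i_t}+\epsilon_{b^*j_t}),\qquad \mathsf{WR}=\sum_{t=1}^T\min\{\epsilon_{b^*i_t},\epsilon_{b^*j_t}\}.$$
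Our bounds are written in terms of
$$d=B\binom{K-1}{2}+2,\qquad \Lambda_x(T)=x\,(T^{1/x}-1)=\int_0^{\ln T}e^{z/x}\,dz .$$
The function $\Lambda_x(T)$ decreases in $x$ and satisfies $\ln T\le\Lambda_x(T)\le T^{1/x}\ln T$. The positive constants $c$ and $C$ are absolute unless stated otherwise.

**Related works.** Appendix A discusses earlier work on dueling bandits, LLM agents and finite-memory learning, and credits the ideas we borrow.

## 3 Number-Free Agents as Standalone Decision-Makers

We identify three failure modes. None requires an attacker or a misleading prompt. The proofs are in Appendix B.3, Part I.

**Exploration needs randomness.** A deterministic agent repeats its choice until the view changes, and the view may never change.

**Theorem 3.1 (Temperature Zero).** *Let $T\ge BK^2$. Every deterministic $B$-agent has $\mathbb E[\mathsf{WR}]\ge c_{K,B}\,T$ on some $Q^\sigma$, where $c_{K,B}>0$ depends only on $K$ and $B$.*

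**Exploitation starts too early.** A randomized agent can postpone exploitation by leaving a view with small probability. The waiting time is then geometric, so it is occasionally very short. On a noiseless instance the agent passes through only finitely many views, and all of its waits may be short.

**Theorem 3.2 (Optimality Gap).** *Let $T\ge K^4$ and $s\in\{1,\dots,K-1\}$. For every $B$-agent there is a totally ordered instance in $\mathcal P_{1/4}$ on which*
$$\mathbb E[\mathsf{SR}]\ \ge\ c\,s\,\Lambda_{d+(s-1)B}(T).$$
*This remains true if the agent also sees the exact empirical win rate of every pair of distinct arms. Without that extra information, the bound also holds on some $Q^\sigma$, with $c$ replaced by $c\,2^{-BK^2}$.*

The choice $s=1$ gives the exponent $1/d$. The choice $s=K-1$ gives the dependence on $K$.

> **Missing Sample Sizes:** For a fixed number of arms, empirical probabilities alone cannot guarantee logarithmic strong regret, however precisely they are reported.

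**The two regrets conflict.** To keep weak regret low, an agent must quickly test its favourite against every rival. A short unlucky history can make each arm the favourite in turn. Every pair is then saturated, and further confirming evidence leaves the view unchanged.

**Theorem 3.3 (Weak–Strong Conflict).** *There are $a,c>0$, depending only on $K$ and $B$, such that every $B$-agent satisfies, for every $T$,*
$$\Big(1+\max_\sigma\mathbb E_{Q^\sigma}[\mathsf{SR}]\Big)\Big(1+\max_\sigma\mathbb E_{Q^\sigma}[\mathsf{WR}]\Big)^{a}\ \ge\ c\,T .$$

> **Low Weak Regret Prevents Convergence:** In the worst case, bounded weak regret implies strong regret $\Omega(T)$, and weak regret $T^{o(1)}$ implies strong regret $T^{1-o(1)}$.

These results leave two questions.

**[Q1]** *Can an agent attain the lower bound of Theorem 3.2?*

**[Q2]** *Can a number-free agent have bounded weak regret at all?*

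## 4 Clock-Enhanced Agents for Dueling Bandits

### 4.1 Algorithmic Design

**Design intuition.** Only $K-1$ losses are needed to leave one arm unbeaten. The other $\binom{K-1}{2}$ pairs can record the passage of time. If they are dueled rarely, then a view in which all of them are saturated is unlikely to appear early. Meanwhile, false losses must be corrected without advancing this clock.

**Algorithmic framework.** TICK fixes a set $H$ of pairs. A view is *ready* if every pair in $H$ is saturated and exactly one arm is unbeaten. There are three kinds of move.

- **Repair.** Draw a uniformly random arm and replay its deepest loss. If it has no loss, duel it against another unbeaten arm.
- **Tick.** With a small probability, duel an unsaturated pair in $H$ instead.
- **Exploit.** In a ready view, usually duel the unbeaten arm against itself.

For weak regret we use a second agent, STAY. It keeps a sole unbeaten arm in every duel. When every arm has a loss, it favours arms that have been compared with many others. Appendix B.1 gives both procedures.

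### 4.2 Theoretical Guarantees

The first guarantee answers **[Q1]**.

**Theorem 4.1 (Expected Strong Regret).** *Let $T\ge K^4$. TICK is a $B$-agent, and on every instance in $\mathcal P_\epsilon$,*
$$\mathbb E[\mathsf{SR}]\le C\epsilon^{-4}K\,\Lambda_d(T).$$

**Corollary 4.2 (Minimax Regret).** *Fix $\epsilon$ and let $T\ge K^4$. Let $\mathsf R^*$ be the minimax expected strong regret of $B$-agents over $\mathcal P_\epsilon$.*

1. *For fixed $K$ and $B$, $\mathsf R^*=\Theta(T^{1/d})$. For $B=1$ the exponent is $2/(K^2-3K+6)$.*
2. *Uniformly over $K,B,T$ with $\ln T\le BK^3$, we have $\mathsf R^*=\Theta(K\Lambda_d(T))$.*
3. *Along any sequence of parameters, $\mathsf R^*=O(K\ln T)$ if and only if $BK^2=\Omega(\ln T)$.*

Thus extra arms and extra counting ability substitute for each other, through the product $BK^2$. The next guarantee answers **[Q2]**.

**Theorem 4.3 (Expected Weak Regret).** *STAY is number-free and uses neither $T$ nor $\epsilon$. On every instance in $\mathcal P_\epsilon$ and for every $T$,*
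$$\mathbb E[\mathsf{WR}]\le C\epsilon^{-6}K\ln^2K .$$

At fixed gaps this is within a factor $\ln^2K$ of the $O(K)$ rate available with the full history (Saad et al., 2024; Wang and Ding, 2026). The proofs are in Appendix B.3, Parts II and III.

## 5 Conclusion

Knowing who leads each pair is enough to keep the best arm in all but finitely many duels. Committing to that arm is harder, because the agent must judge how much evidence it has. Its only durable record of elapsed time is the set of pairs it has used up, and the supply of spare pairs determines the optimal regret exponent. Bounded weak regret can exhaust this supply, so the two objectives conflict.

## 6 Limitations

(i) Our results concern the information available to an agent, and we run no LLM experiments. The prompts of Xia et al. (2024) contain counts, so our lower bounds bear on their models only insofar as those models ignore counts. (ii) We exclude ties between distinct arms and do not optimize the dependence on $\epsilon$. (iii) When $\ln T>BK^3$, our strong regret bounds can differ by a factor of order $K$. (iv) We do not determine the best exponent $a$ in Theorem 3.3. Theorem 4.1 shows that it is at least $d-1$.

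# Appendix

Appendix A covers related works. Appendix B gives the procedures (B.1), the lemmas (B.2) and the proofs of the theorems (B.3).

## A Related Works

**Dueling bandits.** At fixed gaps, strong regret $O(K\ln T)$ is achievable under transitivity assumptions (Yue et al., 2012) and with only a Condorcet winner (Saha and Gaillard, 2022). Chen and Frazier (2017) obtained bounded weak regret with Winner Stays, of order $K^2$ in our setting and $K\ln K$ under a total order. Saad et al. (2024) and Wang and Ding (2026) achieve order $K$. All of these algorithms use counts or internal state. STAY takes from Winner Stays the idea of keeping an incumbent in every duel.

Chen and Frazier's variant WS-S has logarithmic strong regret. Their analysis also bounds its weak regret, since it explores with Winner Stays and its expected exploitation errors form a convergent geometric series. Theorem 3.3 shows that no $B$-agent with fixed $B$ can do the same.

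**LLM agents for bandits.** Krishnamurthy et al. (2024) and Nie et al. (2024) study summaries experimentally. We take the model of a fixed policy acting on a summary of duels from Xia et al. (2024). Their lower bound for standalone agents uses a prompt attacker and an assumption on the agent's worst-case behaviour. Ours restrict only what the summary reports. To our knowledge, regret under sign-only or clipped summaries of duels has not been studied before.

**Finite-memory and memoryless learning.** The closest earlier theory concerns time-invariant automata for testing and for two-armed bandits (Hellman and Cover, 1970; Cover and Hellman, 1970; Flower and Hellman, 1972; Börgers and Morales, 2004). Berg et al. (2023) survey it. There the designer chooses how memory is updated. Here the update is fixed, the underlying margins are unbounded, and the agent can change its view only through noisy duels.

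Using rare transitions in place of memory comes from that literature and from probabilistic counting (Morris, 1978). Chaining memoryless waits into a reliable delay is Erlang's method of stages (see Aldous and Shepp, 1987). Memoryless policies are known to benefit from randomization (Singh et al., 1994) and from writing to their environment (Peshkin et al., 1999). Our repair step is related in spirit to the noisy tournaments and backtracking walks of Feige et al. (1994).

## B Algorithm Design and Analysis

### B.1 Detailed Procedure Description

If $B>\lceil\ln T\rceil$, TICK first clips the view at $\lceil\ln T\rceil$. The resulting parameter $d'$ is at least $\ln T$, so $\Lambda_{d'}(T)\le e\ln T\le e\Lambda_d(T)$. In describing and analysing TICK we may therefore assume $B\le\lceil\ln T\rceil$.

For $3\le k\le K$, put
$$L_k=B\Big(\binom k2-\min\{k,K-1\}\Big).$$
Let $k$ be the smallest index with $L_k\ge\ln T$, or let $k=K$ if there is none. Let $H$ be the set of pairs of distinct arms in $[k]$, and set
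$$L=L_k,\qquad u=T^{1/(L+2)},\qquad h=K/\epsilon^2,\qquad \alpha=\frac1{3hu},\qquad\gamma=\frac uT .$$

**Algorithm 1: TICK (one round).** Remaining choices are made by smallest index.

1. If the view is ready, then with probability $1-\gamma$ duel the unbeaten arm against itself and end the round.
2. If the round has not ended, it is a *work step*. Toss a coin with heads probability $\alpha$.
3. If it shows heads and some pair in $H$ is unsaturated, duel such a pair. This is a *tick*.
4. Otherwise make a *repair*. Draw $j$ uniformly from $[K]$.
   - If $j$ has a loss, duel the pair forming a deepest loss of $j$.
   - If $j$ and some other arm are both unbeaten, duel them.
   - If $j$ is the only unbeaten arm, play $(j,j)$.

**Algorithm 2: STAY (one round).** Remaining choices are again made by smallest index.

1. If at least two arms are unbeaten, duel two of them.
2. If exactly one arm is unbeaten, duel it against a uniformly random other arm.
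3. If no arm is unbeaten, draw $j$ with probability proportional to $\deg(j)$, the number of non-level pairs containing $j$. Replay a loss of $j$.

### B.2 Useful Lemmas

For a pair $e$ of distinct arms, let $X_e$ be its unclipped margin in favour of the better arm. As a function of the number of duels of $e$, it is a random walk, and these walks can be sampled independently in advance. We write $\|Y\|_2=(\mathbb E Y^2)^{1/2}$.

**Lemma 1 (Biased walks).** *Let $S_n$ be a $\pm1$ walk from $0$ with up-probability $p\ge1/2+\epsilon$.*

1. *It is positive at all times $n\ge1$ with probability $2p-1$. It is never negative with probability $(2p-1)/p$. It visits each site at most $1/(2\epsilon)$ times in expectation.*
2. *The count $Z=\#\{n\ge0:S_n\le0\}$ satisfies $\|Z\|_2\le2/\epsilon^2$.*

*Proof.* Part 1 consists of the standard gambler's ruin formulas. By the inequalities of Minkowski and Hoeffding, $\|Z\|_2\le\sum_n\Pr(S_n\le0)^{1/2}\le\sum_ne^{-\epsilon^2n}\le2/\epsilon^2$. ∎

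**Lemma 2 (Parameters).** *If $T\ge K^4$, then $B|H|\le3L$, $K\le4^L$ and $Lu\le11\Lambda_d(T)$.*

*Proof.* If $K>3$ then $L_3=0$. So $k=3$ occurs only when $K=3$, and then $B|H|=3L$. For $k\ge4$ we have $B|H|/L\le(k-1)/(k-3)\le3$.

Suppose $L<\ln T$. Then $k=K$ and $L=d-2\ge K/3$, which gives $4^L\ge K$. Since $\ln T>4$, we have $d\le2\ln T$. Hence $u=T^{1/d}\ge\sqrt e$ and $Lu\le3d(u-1)=3\Lambda_d(T)$.

Suppose $L\ge\ln T$. Then $4^L\ge T\ge K$ and $u\le e$. If $k\le4$, then $L\le3B\le4\ln T$. If $k\ge5$, then $L\le\frac{k-2}{k-4}L_{k-1}\le3\ln T$. Thus $Lu\le4e\ln T\le11\Lambda_d(T)$. ∎

**Lemma 3 (Clock).** *TICK makes at least $L$ ticks before any ready view appears.*

*Proof.* For each arm with a loss, add the depths of its losses and subtract the largest depth. Let $\chi(G)$ be the total over these arms. Initially $\chi=0$. A duel changes one depth by at most one, counting a level pair as depth zero. So it raises $\chi$ by at most one.

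A repair does not raise $\chi$. A duel between unbeaten arms gives one of them its only loss. If a deepest loss gets deeper, the sum and the maximum both rise by one. If it gets shallower, the sum falls by one and the maximum falls by at most one.

In a ready view, the $|H|$ saturated pairs of $H$ are losses of at most $\min\{k,K-1\}$ arms. An arm with $r\ge1$ of these losses contributes at least $B(r-1)$. Hence $\chi\ge L$. ∎

We next define potentials that measure how unreliable the view is. Put $p=1/2+\epsilon$, $q=1/2-\epsilon$ and $\lambda=\sqrt{q/p}$. Let
$$\varphi_j=\prod_{e\text{ a loss of }j}\lambda^{X_e},\qquad \varphi_*=\varphi_{b^*},\qquad \Psi=\sum_{j\ne b^*}\varphi_j,$$
where an empty product is $1$. Every loss of $b^*$ has $X_e<0$, so $\varphi_*\ge1$. Define
$$A=\Psi+\varphi_*-1,\qquad \Phi=\min\{A,\Psi\varphi_*\}=\Psi+(\varphi_*-1)\min\{\Psi,1\}.$$
Initially $A=\Phi=K-1$. Since $1/\lambda\ge1+2\epsilon$, we have
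$$\begin{aligned}&\Phi\ge1&&\text{if an arm other than }b^*\text{ is unbeaten},\\ &A\ge2\epsilon&&\text{unless }b^*\text{ is the only unbeaten arm}.\end{aligned}\tag{1}$$

**Lemma 4 (Drift).** *Let primes denote values after one move, and condition on the current margins.*

1. *A repair gives $\mathbb E A'\le(1-2/h)A$ and $\mathbb E\Phi'\le(1-2/h)\Phi$.*
2. *Any duel gives $\mathbb E A'\le\frac32A+\frac12$ and $\mathbb E\Phi'\le\frac32\Phi$.*

*Proof.* A duel between distinct arms changes exactly one $\varphi_j$. It multiplies it by $\lambda$ if the better arm wins, and by $1/\lambda$ otherwise. This includes the creation or removal of a loss, because $\lambda^0=1$. The expected multiplier is at most
$$p\lambda+q/\lambda=\sqrt{1-4\epsilon^2}\le1-2\epsilon^2.$$

*Part 1.* Suppose the repair draws $j$. If $j$ has a loss, then $\varphi_j$ is the term multiplied. If two unbeaten arms duel, the term multiplied has value $1=\varphi_j$. In both cases $A$ falls by at least $2\epsilon^2\varphi_j$ in expectation.

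The only arm not covered is a sole unbeaten arm, which has $\varphi_j=1$. Averaging over $j$, the expected fall is at least $(2\epsilon^2/K)(\sum_j\varphi_j-1)=2A/h$.

If $\Psi\ge1$, then $\Phi=A$ and $\Phi'\le A'$, which gives the claim for $\Phi$. If $\Psi<1$, then $\Phi=\Psi\varphi_*$ and every $j\ne b^*$ has a loss. Drawing such a $j$ lowers $\Psi\varphi_*$ by at least $2\epsilon^2\varphi_j\varphi_*$ in expectation. Drawing $b^*$ does not raise it in expectation. Now average over $j$ and use $\Phi'\le\Psi'\varphi_*'$.

*Part 2.* If the better arm wins, neither potential rises. Otherwise $A'+1\le(A+1)/\lambda$ and $\Phi'\le\Phi/\lambda$. When $\Psi$ changes, the latter follows from the last expression for $\Phi$. When $\varphi_*$ changes, write $\Phi=(\Psi-m)+\varphi_*m$ with $m=\min\{\Psi,1\}$. So the expected multiplier of $A+1$ and of $\Phi$ is at most $1+q/\lambda=1+\sqrt{pq}\le3/2$. ∎

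### B.3 Theoretical Analysis

#### Part I: Limits of Number-Free Agents

A *script* is a sequence of duels between distinct arms, with prescribed outcomes, along which all margins stay in $[-B,B]$. Its *weight* $\delta$ is the product, over its duels, of one quarter of the probability that the agent chooses that duel. Under every $Q^\sigma$, play begins with the script with probability at least $\delta$.

A pair of distinct arms is *done for $\sigma$* if it is saturated in favour of the arm that $\sigma$ ranks higher. Otherwise it is *undone*. Put $\rho=(2/3)^{K^2}$. Lemma 1 gives the following fact.

**(F)** Under $Q^\sigma$, given that a script has been played, with probability at least $\rho$ the walks of all pairs then done for $\sigma$ never fall below $B$ again. This event is independent of the agent's later randomness.

**Proof of Theorem 3.1.** Fix an ordering and follow the agent, letting the higher-ranked arm win each duel. After a script of length at most $B\binom K2\le T/2$, the agent chooses a self-duel or a done pair.

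Since $K\ge3$, this move omits some arm $j$. Let $\sigma$ be the ordering with $j$ moved to the top. If the move is a done pair, it is still done for $\sigma$. By (F), under $Q^\sigma$ the script occurs and the move is repeated until round $T$ with probability at least $4^{-BK^2}\rho$. Each repetition costs $1/4$ in weak regret. ∎

**Proof of Theorem 3.2.** Let $P^1$ be the instance in which the smaller index always wins. For $j\ge2$, let $P^j$ agree with $P^1$, except that $j$ beats each $i<j$ with probability $3/4$. Each $P^j$ is totally ordered, lies in $\mathcal P_{1/4}$ and has winner $j$.

Let $R$ be the maximum over $j\in[K]$ of the expected number of rounds, under $P^j$, in which the move is not $(j,j)$. Some $P^j$ has strong regret at least $R/4$. The first round alone gives $R\ge1/2$. Put
$$n=B\Big(\binom{K-1}{2}+s-1\Big),\qquad D=n+2=d+(s-1)B .$$
We show that $R\ge c\,s\Lambda_D(T)$. Since $s\Lambda_D(T)\le2K\sqrt T\le2T$, we may assume $R\le T/32$.

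*Step 1: settling is likely under $P^1$ and unlikely under $P^j$.* Put $g=8R/T\le1/4$. Call a view *settled* if the agent plays $(1,1)$ there with probability at least $1-g$. Let $\tau$ be the number of rounds played before a settled view first appears. Then $R\ge g\,\mathbb E_1\min\{\tau,T\}$, so
$$\Pr\nolimits_1(\tau\le T/2)\ge3/4 .$$

From a settled view, the next $\lfloor1/(2g)\rfloor$ moves are all $(1,1)$ with probability at least $1/2$. This number of moves lies between $1/(4g)$ and $T/8$. Hence, for $j\ge2$,
$$\Pr\nolimits_j(\tau\le T/2)\le8gR=64R^2/T.\tag{2}$$

*Step 2: some arm is lightly tested.* A *run* is a sequence of at most $T/2$ moves that, when the smaller index always wins, ends at its first settled view. Its *mass* is its probability under $P^1$. If $j$ loses $N_j$ duels in a run, then under $P^j$ the run occurs with these outcomes with probability $4^{-N_j}$ times its mass. Different runs give disjoint events.

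Call a duel between distinct arms *fresh* if it is among the first $B$ duels of its pair, and a *repeat* otherwise. Along a run, exactly the fresh duels change the view, and there are at most $B\binom K2$ of them.

Call $j$ *exposed* once it has lost $B$ duels to a single opponent. An arm can lose a repeat only after it is exposed. Let $n_j$ be the number of fresh duels after the duel that exposes $j$, with $n_j=0$ if $j$ is never exposed.

Order the arms $2,\dots,K$ by time of exposure, placing unexposed arms last. Exposing $r$ arms takes at least $rB$ fresh duels. So each of the last $s$ arms has
$$n_j\le B\binom K2-(K-s)B=n .$$

By Step 1 and Markov's inequality, the runs with at most $4R$ duels between distinct arms have total mass at least $1/2$. In each of them, one of the last $s$ arms has $N_j\le y:=\lfloor4R/s\rfloor$. So for some fixed $j\ge2$, the set $\mathcal R$ of runs with $n_j\le n$ and $N_j\le y$ has mass at least $1/(2K)$. In particular,
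$$\Pr\nolimits_j(\tau\le T/2)\ge\frac{4^{-y}}{2K}.\tag{3}$$

*Step 3: the repeats can be deleted.* A nonempty run ends with a fresh duel. Split it into blocks, each containing exactly one fresh duel, at its end. All moves of a block are chosen at the same view. For a run in $\mathcal R$, the repeats lost by $j$ lie in the last $n$ blocks.

The *type* of a run in $\mathcal R$ is $(z_1,\dots,z_n)$, where $z_i$ counts the repeats lost by $j$ in the $i$-th block from the end. We set $z_i=0$ if there is no such block. Since $\sum_iz_i\le y$, there are at most $\binom{y+n}{n}$ types.

*Shorten* a run as follows. In each block that contains a repeat lost by $j$, delete everything up to and including the last such repeat. The result passes through the same views, so it is again a run. In it, $j$ loses only fresh duels, so $N_j\le BK$.

Fix a type and a shortened run $\omega$. The prefix deleted from a block with view $G$ is a sequence of draws from $\pi(G)$, stopped at the $z_i$-th repeat lost by $j$. The probabilities of all such prefixes sum to at most one. Therefore the runs of this type that shorten to $\omega$ have total mass at most the mass of $\omega$. Summing over types and shortened runs gives
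$$\Pr\nolimits_j(\tau\le T/2)\ge\frac{4^{-BK}}{2K\binom{y+n}{n}}.\tag{4}$$

*Step 4: solving for $R$.* Combine (2), (3) and (4) with $R\le K(y+1)/4$:
$$T\le8K^3(y+1)^2\min\Big\{4^y,\ 4^{BK}\binom{y+n}{n}\Big\}.$$
The first term and $T\ge K^4$ give $T^{1/4}\le8\cdot16^y$, and so $\ln T\le12(y+1)$. For the second term, use $D\ge BK/3$ and
$$(y+1)^2\binom{y+n}{n}\le D^2\binom{y+D}{D}\le D^2e^D(1+y/D)^D .$$
This gives $T^{1/D}\le C_1(1+y/D)$ for an absolute constant $C_1$.

If $T^{1/D}\ge2C_1$, then $\Lambda_D(T)\le DT^{1/D}\le2C_1y$. Otherwise $\Lambda_D(T)\le2C_1\ln T$. In both cases $\Lambda_D(T)\le24C_1(y+1)$.

If $y\ge1$, then $s(y+1)\le8R$. If $y=0$, then $s\le K\le T^{1/4}\le8\le16R$. Hence $s\Lambda_D(T)\le384C_1R$.

*The two extensions.* Along a run, every empirical win rate is $0$, $1$ or undefined, and it is determined by the view. Self-duels do not change these rates. The proof is therefore unchanged if the rates are added to the view.

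Finally, let $\sigma$ be the ordering of $P^j$. Under $Q^\sigma$, consider each pair that is noiseless in $P^j$. Require its walk to start with $B$ up-steps and never to fall below $B$ afterwards. This has probability $(3/4)^B(2/3)\ge2^{-B}$ per pair. Given this event, the views and moves of a $B$-agent have the same law as under $P^j$. So the bound transfers to $Q^\sigma$ with a factor $2^{-BK^2}$. ∎

**Proof of Theorem 3.3.** In this proof, constants may depend on $K$ and $B$. Put
$$S=1+\max_\sigma\mathbb E_{Q^\sigma}[\mathsf{SR}],\qquad U=4\big(1+\max_\sigma\mathbb E_{Q^\sigma}[\mathsf{WR}]\big).$$
Under every $Q^\sigma$, the expected number of rounds that omit the winner is at most $U$. To a script of weight $\delta$ we associate
$$\ell=\Big\lceil\frac{3U}{\delta\rho}\Big\rceil,\qquad\eta=\frac1{8K^2\ell^2}.$$

*Step 1: building a script.* Start with the empty script and any ordering $\sigma_0$. In stage $v=1,\dots,K$, let $\sigma_v$ be $\sigma_{v-1}$ with $v$ moved to the top. While some pair undone for $\sigma_v$ has probability at least $\eta$ at the current view, append that duel, won by the arm that $\sigma_v$ ranks higher. Update $\delta,\ell,\eta$ after each extension.

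Margins stay in $[-B,B]$, and within a stage each margin moves in one direction. So the final script has at most $2B\binom K2K\le BK^3$ duels.

An extension replaces $\delta$ by at least $\delta\eta/4\ge c\delta^3/U^2$. By induction there is $a_1=a_1(K,B)$ such that, throughout the construction,
$$\delta\ge cU^{-a_1},\qquad\ell\le CU^{a_1+1}.$$
Take $a=2a_1+2$. If $T<2BK^3+8\ell^2$ at some point, then $U^a\ge cT$ and the theorem holds. So assume that the script length and $4\ell^2$ are always at most $T/2$.

*Step 2: after stage $v$, every pair containing $v$ is done for $\sigma_v$.* Let $G$ be the view at the end of the stage. The undone pairs have total probability at most $1/(8\ell^2)$ under $\pi(G)$. Let $\beta$ be the probability under $\pi(G)$ of a move that omits $v$.

Under $Q^{\sigma_v}$, the script and the event in (F) occur with probability at least $\delta\rho$. The view then stays $G$ until an undone pair is drawn. For each of the next $4\ell^2$ rounds, no undone pair has been drawn before it with probability at least $1/2$. Hence $U\ge2\delta\rho\ell^2\beta$, which gives $\beta\le1/(6\ell)$.

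Suppose $\{v,j\}$ is undone, and let $\sigma'$ be $\sigma_v$ with $j$ moved to the top. Call a move *safe* if it is $(v,v)$ or a pair containing $v$ that is done for $\sigma_v$. Safe moves omit $j$, and safe pairs are also done for $\sigma'$. Under $\pi(G)$, the other moves have total probability at most $1/(6\ell)+1/(8\ell^2)\le1/(2\ell)$.

By (F), under $Q^{\sigma'}$ the script occurs and is followed by $\ell$ safe moves with probability at least $\delta\rho/2$. The expected number of rounds that omit the winner $j$ is then at least $\delta\rho\ell/2>U$. This is a contradiction.

*Step 3: the final view.* Passing from $\sigma_{v-1}$ to $\sigma_v$ reverses only pairs containing $v$, and a stage never duels a done pair. By Step 2 and induction, after stage $v$ all pairs that meet $[v]$ are done for $\sigma_v$. So in the final view $G$, every pair is done for $\sigma_K$.

Let $g$ be the probability under $\pi(G)$ of a move other than $(K,K)$. Suppose $g\le1/(2\ell)$. Then, under an ordering with a different winner, the script is followed by $\ell$ self-duels of $K$ with probability at least $\delta/2$. This is impossible because $\delta\ell/2>U$. Thus $g>1/(2\ell)$.

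Under $Q^{\sigma_K}$, the script occurs and the view stays $G$ until round $T$ with probability at least $\delta\rho$. Therefore
$$S\ge\delta\rho\cdot\frac T2\cdot\frac g4\ge\frac{\delta\rho T}{16\ell}\ge cTU^{-a}.\qquad∎$$

#### Part II: Expected Strong Regret of TICK

**Proof of Theorem 4.1.** Continue the process beyond round $T$. The self-duels in line 1 of Algorithm 1 do not change the margins. So the margins after $s=0,1,2,\dots$ work steps form a Markov chain. Write $A_s$ and $\Phi_s$ for its potentials.

Each round costs at most $1$. A round with positive cost is of one of the following four kinds.

*(a) Exploiting a wrong arm.* Condition on the coins of the work steps. If $r$ of the first $s$ coins show heads, Lemma 4 bounds the conditional mean of $\Phi_s$ by $K(3/2)^r(1-2/h)^{s-r}$.

By Lemma 3 and (1), a ready view whose unbeaten arm is not $b^*$ requires $r\ge L$ and $\Phi_s\ge1$. So the expected number of indices $s$ with such a view is at most
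$$K\sum_{r\ge L}\sum_{s\ge r}\binom sr\Big(\frac{3\alpha}2\Big)^r\Big(1-\frac2h\Big)^{s-r}=\frac{Kh}2\sum_{r\ge L}\Big(\frac{3\alpha h}4\Big)^r\le Kh(4u)^{-L}.$$
Each is followed by at most $1/\gamma=u^{L+1}$ exploitation rounds in expectation before the next work step. Since $K\le4^L$, the total is at most $hu$.

*(b) Work steps at ready views.* Among the first $T$ rounds there are at most $\gamma T=u$ of these in expectation.

*(c) Work steps while some pair in $H$ is unsaturated.* A tick on a pair is a step of its walk from one of $2B-1$ sites. By Lemmas 1 and 2,
$$\mathbb E[\text{number of ticks}]\le B|H|/\epsilon\le3L/\epsilon.\tag{5}$$
Each work step of this kind is a tick with probability $\alpha$. So there are at most $3L/(\alpha\epsilon)=9hLu/\epsilon$ of them in expectation.

*(d) Work steps without a unique unbeaten arm.* By (1), these have $A_s\ge2\epsilon$. Lemma 4 and $3\alpha/2\le1/h$ give
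$$\mathbb E A_{s+1}\le(1-1/h)\,\mathbb E A_s+\tfrac12\Pr(\text{work step }s+1\text{ is a tick}).$$
Unrolling this and using (5), we get $\mathbb E A_s\le Ke^{-s/h}+f_s$, where $f_s\ge0$ and $\sum_sf_s\le3hL/(2\epsilon)$. By Markov's inequality,
$$\sum_s\Pr(A_s\ge2\epsilon)\le\sum_s\min\Big\{1,\frac{Ke^{-s/h}}{2\epsilon}\Big\}+\frac{3hL}{4\epsilon^2}\le h\Big(\ln\frac K\epsilon+2\Big)+\frac{hL}{\epsilon^2}.$$

Adding the four terms gives $\mathbb E[\mathsf{SR}]\le Ch\epsilon^{-2}(Lu+\ln K)$. Lemma 2 and $\ln K\le\Lambda_d(T)$ complete the proof. ∎

**Proof of Corollary 4.2.** The upper bounds follow from Theorem 4.1, using $d\ge BK^2/9$ and $\Lambda_d(T)\le T^{1/d}\ln T$ for part 3. The lower bound in part 1 is Theorem 3.2 with $s=1$.

For the other lower bounds take $s=K-1$ and $D=d+(K-2)B\le BK^2$. The integral formula for $\Lambda$ gives
$$\frac{\Lambda_d(T)}{\Lambda_D(T)}\le\exp\Big(\frac{KB\ln T}{d^2}\Big).$$
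This is bounded by an absolute constant when $\ln T\le BK^3$, which proves part 2.

Finally, $\Lambda_D(T)/\ln T=(e^x-1)/x$ with $x=(\ln T)/D\ge(\ln T)/(BK^2)$. This ratio is bounded only if $BK^2=\Omega(\ln T)$, which proves part 3. ∎

#### Part III: Expected Weak Regret of STAY

**Proof of Theorem 4.3.** No weak regret is incurred when $b^*$ is the only unbeaten arm. Among the first $T$ rounds, let

- $N_1$ count those with at least two unbeaten arms;
- $N_2$ count those whose only unbeaten arm is not $b^*$;
- $N_3$ count those with no unbeaten arm.

Then $\mathsf{WR}\le N_1+N_2+N_3$.

*A coupling.* Fix a set of pairs and number them in the order in which they are first dueled. Generate the outcomes of the $i$-th pair from the $i$-th of a family of independent sequences of uniform variables. Its margin $X_e$ then dominates a walk $S^{(i)}$ with up-probability exactly $1/2+\epsilon$, and these walks are independent.

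Let $Z_i$ be the number of times $S^{(i)}$ is nonpositive. Call $i$ *clean* if $S^{(i)}_n>0$ for all $n\ge1$. By Lemma 1, $i$ is clean with probability $2\epsilon$, and $\|Z_i\|_2\le2/\epsilon^2$.

*Bounding $N_1$.* For $j\ne b^*$, let $V_j$ count the rounds in which $j$ is unbeaten and duels a better arm. Apply the coupling to the pairs joining $j$ to better arms. Once a clean pair has been dueled, $j$ is never unbeaten again. Each round counted by $V_j$ is a step from a nonpositive margin. Hence
$$V_j\le\sum_{i\ge1}Z_i\,\mathbf 1\{\text{no index below }i\text{ is clean}\},$$
and so
$$\|V_j\|_2\le\frac2{\epsilon^2}\sum_{i\ge1}(1-2\epsilon)^{(i-1)/2}\le\frac2{\epsilon^3}.$$
Each round counted by $N_1$ is counted by $V_j$ for the worse arm $j$ of the duel. Therefore $\|N_1\|_2\le2K/\epsilon^3$.

*Bounding $N_2$.* For $j\ne b^*$, let $m_j\ge1$ be the number of arms better than $j$, and put $r_j=m_j/(K-1)$. Let $N_{2,j}$ count the rounds in which $j$ is the only unbeaten arm. Let $V'_j\le V_j$ count those among them in which its opponent is better.

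The difference $V'_j-r_jN_{2,j}$ is a sum of martingale differences. Its second moment is at most $r_j\mathbb E N_{2,j}=\mathbb E V'_j$. Thus
$$r_j\|N_{2,j}\|_2\le\|V_j\|_2+(\mathbb E V_j)^{1/2}\le4/\epsilon^3 .$$

Among any $i$ arms other than $b^*$, one is worse than at least $(i-1)/2$ of the others, and it is also worse than $b^*$. So the $i$-th smallest $m_j$ is at least $(i+1)/2$, and $\sum_j1/m_j\le2\ln K$. It follows that $\|N_2\|_2\le8\epsilon^{-3}K\ln K$.

*Bounding $N_3$.* Rounds counted by $N_3$ only replay pairs. Rounds in which $b^*$ is the only unbeaten arm use at most $K-1$ distinct pairs. So the number of non-level pairs never exceeds $N=K+N_1+N_2$, and $\|N\|_2\le11\epsilon^{-3}K\ln K$.

Let $M_t$ be the number of non-level pairs in round $t$. In a round counted by $N_3$, STAY draws $b^*$ with probability $\deg_t(b^*)/(2M_t)>0$. Therefore
$$\mathbb E N_3=\mathbb E\sum_{t\le T}\frac{2M_t}{\deg_t(b^*)},$$
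where the sum runs over the rounds counted by $N_3$ in which $b^*$ is drawn.

Apply the coupling to the pairs containing $b^*$, and let $Y_i$ be the number of clean indices below $i$. The $i$-th pair is replayed as a loss of $b^*$ at most $Z_i$ times. At each such time $\deg_t(b^*)\ge1+Y_i$. Hence
$$\mathbb E N_3\le2\,\mathbb E\Big[N\sum_{i=1}^{K-1}\frac{Z_i}{1+Y_i}\Big].$$

The variable $Y_i$ is $\mathrm{Binomial}(i-1,2\epsilon)$ and independent of $Z_i$. Moreover,
$$\mathbb E\frac1{(1+Y_i)^2}\le\mathbb E\frac2{(1+Y_i)(2+Y_i)}\le\frac2{i(i+1)(2\epsilon)^2}\le\frac1{\epsilon^2i^2}.$$
By the inequalities of Cauchy–Schwarz and Minkowski,
$$\mathbb E N_3\le2\|N\|_2\sum_{i=1}^{K-1}\frac2{\epsilon^3i}\le88\,\epsilon^{-6}K\ln^2K .$$
Adding the bounds on $N_1$, $N_2$ and $N_3$ proves the theorem. ∎
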